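# The Sample Cost of Augmentation in Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangians let constrained learning dispense with the randomized predictors that ordinary duality produces. We ask what this costs in data. Consider $m$ constraints whose distributions can be sampled on demand, and a loss class of pseudo-dimension $d$. We show that reaching accuracy $\epsilon$ at penalty $\alpha$, while storing $K\lesssim 1/\epsilon$ models, takes

$$
\tilde\Theta\left(\frac{d+m}{\epsilon^2}+\frac{\alpha\, dm}{\epsilon}+\frac{dm}{K^2\epsilon^2}\right)
$$

samples. The last term disappears once $K\ge \ln(m)/\epsilon$. Thus, for $d\ge m$, about $\min\{\sqrt m,1/\epsilon\}$ models are necessary and sufficient for the rate $(d+m)/\epsilon^2$, which is the square root of the number previously needed. A single model attains this rate if each constraint is only required to hold with a fixed confidence. The upper bounds come from a quadratic penalty method whose penalty coefficients are the sample sizes.

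## 1. Introduction

Requirements such as fairness or safety are often written as constraints on risks, each measured under its own distribution. When the parametrization is non-convex, Lagrangian methods meet these constraints only on average over a list of models [2, 3, 4]. The whole list must be stored, and each of its members may be far from feasible.

Boero, Hounie and Ribeiro [1] avoid this by using the augmented Lagrangian of Rockafellar [5]. They recover one deterministic model, with an error of order $(1+\|\lambda\|_1)\zeta+\alpha m\zeta^2$, where $\zeta$ is the uniform estimation error of each risk. For a class of dimension $d$ and bounded multipliers, their bound reaches $\epsilon$ after about $dm/\epsilon^2+\alpha dm^2/\epsilon$ samples in total. It does not tell how much of this cost is forced by the penalty, or by the decision to keep a single model.

Two extreme cases are known from multi-distribution learning, where the learner chooses which distribution to sample next [6, 7]. Zhang et al. [8] showed that $\tilde O((d+m)/\epsilon^2)$ samples suffice for a mixture of $\tilde O(\epsilon^{-2})$ models, and Peng [9] obtained this rate up to subpolynomial factors. Such a mixture can be reduced to $m+1$ models [4]. In contrast, a single model from the class needs $\Omega(dm/\epsilon^2)$ samples [8]. Later work treats deterministic predictors outside the class [10] and bounded label noise [11]. The mixture guarantee controls only the signed average of each constraint, so it says nothing about a quadratic penalty. To our knowledge, neither the dependence on the penalty nor the dependence on the number of models has been studied.

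In this work, we determine both up to logarithmic factors. The main step is to show that $\tilde O((d+m)/\epsilon^2)$ samples control the *mean squared violation* of every constraint, so that feasibility does not rely on cancellation between models. We combine this with a screening step and prove matching lower bounds. No convexity, smoothness or constraint qualification is used.

## 2. Sample complexity of the augmented Lagrangian

### 2.1 Constrained Learning with On-Demand Samples

Let $\ell_i(\theta)=\mathbb E_{(x,y)\sim\mathcal D_i}[\bar\ell_i(f_\theta(x),y)]$ for $i=0,\dots,m$, where $m\ge2$. We consider

$$
P^\star=\min_{\theta\in\Theta}\ \ell_0(\theta)\quad\text{s.t.}\quad \ell_i(\theta)\le0,\quad i=1,\dots,m. \tag{P}
$$

We write $\ell=(\ell_1,\dots,\ell_m)$ and $[x]_+=\max\{x,0\}$, applied entrywise.

**Assumption 2.1 (Bounded Losses).** Each $\bar\ell_i$ takes values in $[-c_i,1-c_i]$ for some $c_i\in[0,1]$.

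**Assumption 2.2 (Finite Dimension).** The class of functions $(i,x,y)\mapsto\bar\ell_i(f_\theta(x),y)$, indexed by $\theta\in\Theta$, has pseudo-dimension at most $d$. The usual measurability conditions hold.

**Assumption 2.3 (Solvability).** Problem (P) has a solution $\theta^\star$.

Assumption 2.1 describes a loss in $[0,1]$ constrained at level $c_i$. When all the risks are classification errors, $d$ is the VC dimension of the model.

A *learner with budget $n$* knows the parametrization and the losses, but not the distributions. It makes at most $n$ requests. Each request returns an independent sample from a distribution $\mathcal D_i$, which the learner may choose in view of the earlier samples.

### 2.2 Augmented Lagrangian and Approximate Solutions

For $\lambda\ge0$, the augmented Lagrangian of [1, 5] can be written as

$$
L(\theta,\lambda,\alpha)=\ell_0(\theta)+\sum_{i=1}^m\ \min_{u\ge\ell_i(\theta)}\big(\lambda_iu+\alpha u^2\big). \tag{1}
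$$

At $\alpha=0$ this is the ordinary Lagrangian. For every $\alpha\ge0$,

$$
\ell_0+\lambda^\top\ell\ \le\ L\ \le\ \ell_0+\lambda^\top[\ell]_++\alpha\|[\ell]_+\|_2^2, \tag{2}
$$

with equality on the right when $\lambda=0$. In particular $L(\theta^\star,\lambda,\alpha)\le P^\star$ for all $\lambda\ge0$. We ask the learner to do nearly as well.

**Definition 2.1 (Approximate Solution).** A finitely supported distribution $\mu$ on $\Theta$ is an *$(\epsilon,\alpha)$-solution* if

$$
\mathbb E_{\theta\sim\mu}\,L(\theta,\lambda,\alpha)\le P^\star+\epsilon\,(1+\|\lambda\|_1)\qquad\text{for all }\lambda\ge0 .
$$

By (2), such a $\mu$ satisfies $\mathbb E_\mu\ell_0\le P^\star+\epsilon$ and $\mathbb E_\mu\ell_i\le\epsilon$ for $i\ge1$. At $\alpha=0$ the definition asks for nothing more.

A larger penalty makes the individual models nearly feasible. Suppose that $(\lambda^\star,\alpha^\star)\geq 0$ closes the duality gap, that is, $L(\cdot,\lambda^\star,\alpha^\star)\ge P^\star$. Then for $\alpha>\alpha^\star$, formula (1) gives

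$$
\mathbb E_\mu\|[\ell]_+\|_2^2\le\frac{\epsilon\,(1+\|\lambda^\star\|_1)}{\alpha-\alpha^\star}.
$$

This is the mechanism behind primal recovery in [1].

**Definition 2.2 (Sample Complexity).** Let $n^\star(\epsilon,\alpha,K)$ be the least $n$ with the following property. For every parametrization and losses satisfying Assumptions 2.1–2.2, some learner with budget $n$ returns an $(\epsilon,\alpha)$-solution supported on at most $K$ models, with probability at least $0.9$, for all distributions satisfying Assumption 2.3.

### 2.3 Minimax Rates

The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$, $d$, $1/\epsilon$ and $2+\alpha$. The lower bounds hide only absolute constants.

**Theorem 2.1 (Cost of Augmentation and of Storage).** Let $d\ge16$, $\epsilon\le1/100$ and $\alpha\ge0$, and put

$$
n_\alpha=\frac{d+m}{\epsilon^2}+\frac{\alpha\,dm}{\epsilon}.
$$

(a) If $K\le 1/(12\epsilon)$, then $n^\star=\tilde\Theta\big(n_\alpha+dm/(K\epsilon)^2\big)$.

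(b) If $K\ge\ln(m)/\epsilon$, then $n^\star=\tilde\Theta(n_\alpha)$.

(c) For every $K>1/(12\epsilon)$,

$$
\Omega\big(n_\alpha+d\,m^{1/(24K\epsilon)}\big)\ \le\ n^\star\ \le\ \tilde O\big(n_\alpha+d\,m^{8/(K\epsilon)}/\epsilon^{2}\big).
$$

The learners behind the upper bounds satisfy the stronger guarantee

$$
\ell_0\le P^\star+\tfrac\epsilon2\ \text{ and }\ \alpha\|[\ell]_+\|_2^2\le\tfrac\epsilon2\ \text{ on the support of }\mu,\qquad \max_{i\ge1}\mathbb E_\mu[\ell_i]_+\le\epsilon . \tag{3}
$$

*Proof.* See Appendices B and C. ∎

The theorem has three consequences, each up to logarithmic factors.

First, augmentation is statistically free as long as $\alpha\le1/(\epsilon\min\{d,m\})$. Beyond that point, the sample size grows linearly in $\alpha$.

Second, at $\alpha=0$ the rate $(d+m)/\epsilon^2$ is attainable exactly when $K\gtrsim\min\{\sqrt d,\sqrt m,1/\epsilon\}$. The results of [4, 8] give it with $\min\{m,1/\epsilon^2\}$ models.

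Third, take $K=1$ and $\alpha\ge\alpha^\star$. Then (2) and (3) give $|P^\star-\ell_0|\le(1+\|\lambda^\star\|_1)\epsilon$ and $\ell_i\le\epsilon$ for all $i\ge1$. This is the guarantee of [1, Theorem 2.3], with a factor $m$ removed from the cost of the penalty and with no dependence on empirical dual variables.

The term $dm/\epsilon^2$ that remains at $K=1$ is the cost of meeting all the constraints on the same event. If confidence is measured separately for each constraint, one model is much cheaper.

**Theorem 2.2 (A Single Model).** Let $d\ge16$, $\epsilon\le1/100$ and $1/(10m)\le\beta\le1/10$. Under Assumptions 2.1–2.3, the minimax budget for returning one $\hat\theta\in\Theta$ with

$$
\Pr[\ell_0(\hat\theta)>P^\star+\epsilon]\le\beta,\qquad \Pr[\ell_i(\hat\theta)>\epsilon]\le\beta\quad\text{for each }i\ge1,
$$

is $\tilde\Theta\big((m+d/\beta)/\epsilon^2\big)$.

*Proof.* See Appendices B and C. ∎

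## 3. Penalty-driven sampling

The method of [1] increases a common penalty on a fixed schedule. We give each constraint its own penalty coefficient and take it equal to the number of samples used to estimate that constraint. Violations then decide where the next samples are drawn.

Fix $0<\gamma\le\epsilon\le1$ and $\delta\in(0,1)$, and set

$$
s=\frac\epsilon8,\qquad T=\Big\lceil\frac{2\log_2m}{\gamma^2}\Big\rceil,\qquad R=T\gamma^2,
$$

$$
\underline N=\Big\lceil\frac8{s^2}\ln\frac{18(m+1)}{s^2}\Big\rceil,\qquad V=\Big\lceil\frac1{2s^2}\ln\frac{4mT^{R+1}}\delta\Big\rceil .
$$

Let $\bar N$ be the least integer with $\bar N\ge\max\{\underline N,\,32\Gamma/\gamma^2\}$, where

$$
\Gamma=4d\ln\frac{16(m+1)\bar N}{s}+4\ln\frac{2e}\delta .
$$

Each distribution supplies a training stream, which is read only as far as needed. Let $\hat\ell_{i,N}$ be the empirical risk on its first $N$ samples. Each constraint also has one independent validation set of size $V$, with empirical risk $\tilde\ell_i$.

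Starting from $Q_1=\dots=Q_m=0$, repeat the following for $t=1,\dots,T$:

$$
w_i=\frac{2^{\lfloor Q_i\rfloor}}{\sum_{j=1}^m2^{\lfloor Q_j\rfloor}},\qquad N_i=\max\{\underline N,\lceil\bar Nw_i\rceil\}, \tag{4}
$$

$$
\theta_t\approx\arg\min_{\theta\in\Theta}\Big\{\hat\ell_{0,\bar N}(\theta)\ :\ \sum_{i=1}^mN_i\big[\hat\ell_{i,N_i}(\theta)-s\big]_+^2\le\Gamma\Big\}, \tag{5}
$$

$$
v_{it}=\big[\tilde\ell_i(\theta_t)-3s\big]_+,\qquad Q_i\leftarrow\min\{R,\ Q_i+v_{it}^2\}. \tag{6}
$$

In (5), $\theta_t$ is a feasible point whose objective is within $2s$ of the infimum, or a default point if none is feasible. It is selected by a fixed rule from the data appearing in (5).

As in Morrison's method [16], step (5) reduces to unconstrained problems. Add $(\Gamma/s^2)[\hat\ell_{0,\bar N}-p]_+^2$ to the penalty, and find by bisection the least multiple $p$ of $s$ for which the sum can be made at most $\Gamma$.

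**Theorem 3.1 (Mean Squared Feasibility).** Under Assumptions 2.1–2.3, method (4)–(6) draws

$$
O\left(\Big(\frac d{\gamma^2}+\frac m{\epsilon^2}\Big)\log m\,\log\frac{md}{\gamma\delta}\right)
$$

samples. With probability at least $1-\delta$, for all $t$ and all $i\ge1$,

$$
\ell_0(\theta_t)\le P^\star+\epsilon,\qquad[\ell_i(\theta_t)-\epsilon]_+\le v_{it}\le[\ell_i(\theta_t)]_+,\qquad\frac1T\sum_{t=1}^Tv_{it}^2\le\gamma^2 .
$$

*Proof.* See Appendix A. ∎

Several ingredients are borrowed. Doubling the weights of poorly served distributions is standard in collaborative learning [12, 13]. Reusing training samples, at a cost proportional to $\sum_i\max_tw_i$, is the approach of [8]. Peng [9] truncates losses near the optimal level to reduce their range. The reuse of validation data follows the description-length arguments of [14, 15].

The one-sided quadratic penalty is what makes these fit together. With coefficients $N_i$ it is a chi-square statistic, and the shift $s$ makes its size $\tilde O(d)$ however large $m$ is. Because it is nonnegative, the unnormalized weights never decrease. This bounds $\sum_i\max_tw_i$ directly, whereas the corresponding bound for signed updates is the main difficulty in [8]. It also means that each validation set influences the run only $O(\log m)$ times.

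## 4. Application to group fairness

Consider binary classifiers $h$ from a class of VC dimension $d$, and let $e_i(h)$ be the error on group $i$. Minimax group fairness, also called agnostic multi-distribution learning, asks to match the unknown value $\mathrm{OPT}=\min_h\max_ie_i(h)$.

This is problem (P) with $\theta=(h,p)$, $p\in[0,1]$, and

$$
\bar\ell_0=p,\qquad\bar\ell_i=\tfrac12\big(\mathbf 1\{h(x)\ne y\}-p\big).
$$

On $S\ge d$ pairs of a point and a threshold, this class has at most $(eS/d)^d(2S+1)$ sign patterns, so its pseudo-dimension is $O(d)$. Theorem 3.1 with $\gamma=\epsilon$ gives $e_i(h_t)-\mathrm{OPT}\le3\epsilon+2v_{it}$. Hence $\tilde O((d+m)/\epsilon^2)$ samples yield

$$
\max_i\ \Big(\frac1T\sum_{t=1}^T\big[e_i(h_t)-\mathrm{OPT}\big]_+^2\Big)^{1/2}\le5\epsilon . \tag{7}
$$

With the same order of samples, [8] bounds only the signed average of $e_i(h_t)-\mathrm{OPT}$. That allows half of the models to serve a group badly, provided the other half compensate. Under (7), each group has error $\mathrm{OPT}+O(\epsilon)$ under 99% of the models.

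## 5. Conclusions

We determined how the data needed for constrained learning depend on the penalty of the augmented Lagrangian and on the number of stored models. The penalty costs $\alpha dm/\epsilon$ samples, and storing only $K\lesssim1/\epsilon$ models costs $dm/(K\epsilon)^2$.

These results are statistical. Like [1], they assume that non-convex penalized subproblems can be solved globally, and we report no experiments. In the window $1/(12\epsilon)<K<\ln(m)/\epsilon$, the bounds of Theorem 2.1(c) still differ by a constant in the exponent of $m$ and by a factor $\epsilon^{-2}$.

## Appendix A. Analysis of penalty-driven sampling

### A.1 Concentration of the shifted penalty

We use the following consequence of Assumptions 2.1–2.2. Given $S$ points $(i,x,y)$ and $\rho\in(0,1]$, there is a subset of $\Theta$ of size at most

$$
(2S/\rho)^d \tag{8}
$$

whose losses approximate those of every $\theta$ within $\rho$ at all $S$ points. To see this, place $\lfloor1/\rho\rfloor$ thresholds at spacing $\rho$ in the range of the loss at each point. Sauer's lemma allows at most $(S/\rho+1)^d$ sign patterns, and we keep one parameter for each.

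**Lemma A.1 (Shifted Chi-Square Bound).** With probability at least $1-\delta/2$, for all $\theta\in\Theta$ and all integers $N_0,\dots,N_m\in[\underline N,\bar N]$,

$$
\sum_{i=0}^mN_i\big[\,|\hat\ell_{i,N_i}(\theta)-\ell_i(\theta)|-s\,\big]_+^2\le\Gamma .
$$

*Proof.* For an array $x=(x_{i,N})$, define the convex function

$$
F(x)=\sum_{i=0}^m\ \max_{\underline N\le N\le\bar N}N\,[\,|x_{i,N}|-s\,]_+^2 .
$$

Draw an independent copy of the training streams. Let $b_{ik}(\theta)\in[-1,1]$ be the loss on the $k$th sample of stream $i$, minus the loss on its copy. Jensen's inequality and random exchanges of samples with their copies give

$$
\mathbb E\sup_\theta e^{F(\hat\ell(\theta)-\ell(\theta))/4}\le\mathbb E\sup_\theta e^{F(X(\theta))/4},\qquad X_{i,N}(\theta)=\frac1N\sum_{k\le N}\sigma_{ik}b_{ik}(\theta),
$$

where the $\sigma_{ik}$ are independent uniform signs.

Condition on the $S=2(m+1)\bar N$ samples, and apply (8) with $\rho=s/4$. Replacing $\theta$ by its representative $\theta'$ changes each $X_{i,N}$ by at most $s/2$. Therefore $F(X(\theta))\le\sum_iZ_i$, where

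$$
Z_i=\max_{\underline N\le N\le\bar N}N\,[\,|X_{i,N}(\theta')|-s/2\,]_+^2 .
$$

For fixed $\theta'$, the $Z_i$ are independent. For $z\ge0$, Hoeffding's inequality gives

$$
\Pr[Z_i>z]\le\sum_{N\ge\underline N}2e^{-N(s/2+\sqrt{z/N})^2/2}\le\frac{18}{s^2}\,e^{-\underline Ns^2/8}\,e^{-z/2}\le\frac{e^{-z/2}}{m+1}.
$$

Integrating yields $\mathbb Ee^{Z_i/4}\le1+1/(m+1)$, and so $\mathbb Ee^{\sum_iZ_i/4}\le e$. Summing over the representatives, we obtain

$$
\mathbb E\sup_\theta e^{F(\hat\ell(\theta)-\ell(\theta))/4}\le e\,(8S/s)^d=\tfrac\delta2\,e^{\Gamma/4}.
$$

Markov's inequality completes the proof. ∎

### A.2 Reuse of the validation sets

**Lemma A.2 (Validation).** With probability at least $1-\delta/2$, we have $|\tilde\ell_i(\theta_t)-\ell_i(\theta_t)|\le s$ for all $i\ge1$ and $t\le T$.

*Proof.* Fix $i$, and condition on all the training streams and on the other validation sets. The values of $\lfloor Q_i\rfloor$ used in the $T$ rounds form a nondecreasing integer sequence that starts at $0$ and never exceeds $R$. Such a sequence is specified by the round, if any, in which it first reaches each positive level. There are therefore at most $T^R$ of them.

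Validation set $i$ enters (4) and (5) only through this sequence. By induction on $t$, each possible sequence determines $\theta_1,\dots,\theta_T$ as functions of the conditioned data. All iterates thus lie in a set of at most $T^{R+1}$ models that does not depend on validation set $i$.

By Hoeffding's inequality, the probability that one of these models is misestimated by more than $s$ is at most $2T^{R+1}e^{-2Vs^2}\le\delta/(2m)$. Now sum over $i$. ∎

### A.3 Proof of Theorem 3.1

**Sample Count.** Let $a_i^t=2^{\lfloor Q_i\rfloor}$ in round $t$, and let $A_t=\sum_ia_i^t$. Both are nondecreasing in $t$, so

$$
\max_t\frac{a_i^t}{A_t}\le\frac{a_i^1}{A_1}+\sum_{t=2}^T\frac{a_i^t-a_i^{t-1}}{A_t}.
$$

Summing over $i$ gives

$$
\sum_i\max_tw_i\le1+\sum_{t=2}^T\frac{A_t-A_{t-1}}{A_t}\le1+\ln\frac{A_T}{A_1}\le1+R .
$$

Every run therefore draws at most $(2+R)\bar N+m(\underline N+1+V)$ samples. The stated bound follows from $R\le2\log_2m+1$ and $\bar N=O(d\gamma^{-2}\log\frac{md}{\gamma\delta})$.

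For the rest of the proof, assume the events of Lemmas A.1 and A.2. The first holds for all sample sizes at once, so it applies to those chosen by (4).

**Near Optimality.** Since $\ell_i(\theta^\star)\le0$, Lemma A.1 shows that $\theta^\star$ is feasible for (5) in every round. The term $i=0$ of the same lemma gives

$$
|\hat\ell_{0,\bar N}-\ell_0|\le s+\sqrt{\Gamma/\bar N}\le s+\epsilon/4\quad\text{on }\Theta .
$$

Hence $\ell_0(\theta_t)\le P^\star+2(s+\epsilon/4)+2s=P^\star+\epsilon$.

**Near Feasibility.** Lemma A.2 gives

$$
[\ell_i(\theta_t)-4s]_+\le v_{it}\le[\ell_i(\theta_t)-2s]_+,
$$

which proves the two bounds on $v_{it}$. Moreover, at $\theta_t$,

$$
[\ell_i-2s]_+\le[\hat\ell_{i,N_i}-s]_++\big[\,|\hat\ell_{i,N_i}-\ell_i|-s\,\big]_+ .
$$

By (5) and Lemma A.1, it follows that $\sum_iN_iv_{it}^2\le4\Gamma$. Since $N_i\ge\bar Nw_i$,

$$
\sum_iw_iv_{it}^2\le\gamma^2/8 . \tag{9}
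$$

Let $\Phi=\sum_i2^{Q_i}$, which starts at $m$. We have $2^{Q_i}\le2w_i\Phi$, and $2^x\le1+x$ on $[0,1]$. By (9), each round multiplies $\Phi$ by at most $1+\gamma^2/4$. At the end of the run,

$$
Q_i\le\log_2\Phi\le\log_2m+\frac{T\gamma^2}{4\ln2}\le0.87\,R .
$$

The cap in (6) was therefore never reached, and $\sum_tv_{it}^2=Q_i\le T\gamma^2$. ∎

## Appendix B. Upper bounds

### B.1 Screening

**Lemma B.1 (Screening).** Let $0<\tau\le\sqrt m$. With $\tilde O(dm/\tau^2)$ samples, a learner can find $\Theta'\subseteq\Theta$ such that, with probability at least $0.98$,

$$
\theta^\star\in\Theta'\qquad\text{and}\qquad\|[\ell(\theta)]_+\|_2\le\tau\ \text{ for all }\theta\in\Theta' .
$$

Here $\tilde O$ hides powers of $\ln(md/\min\{\tau,1\})$.

*Proof.* Let $J\ge1$ be least with $m4^{-J}\le\tau^2/2$. Let $W=Cd\ln(md/\min\{\tau,1\})$ for a large absolute constant $C$. For $j=1,\dots,J$, put

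$$
\Delta_j=2^{-j},\qquad p_j=\frac{\tau^2}{8Jm\Delta_j^2}\le1,\qquad q_j=\Big\lceil\frac W{p_j}\Big\rceil,\qquad B_j=\Big\lceil\frac{8\ln(100Jq_j)}{\Delta_j^2}\Big\rceil .
$$

A *test at scale $j$* picks a uniformly random constraint and draws $B_j$ fresh samples for it. A model passes if its mean loss on these samples is at most $\Delta_j/4$. Run $q_j$ independent tests at each scale, and let $\Theta'$ consist of the models that pass them all.

The cost is $\sum_jq_jB_j=\tilde O(dm/\tau^2)$. By Hoeffding's inequality, $\theta^\star$ fails some test with probability at most $0.01$.

Let $\pi_j(\theta)$ be the fraction of constraints with $\ell_i(\theta)>\Delta_j$. Let $E_j$ be the event that some $\theta$ with $\pi_j(\theta)>p_j$ passes all tests at scale $j$. We bound $\Pr[E_j]$ by the classical double-sample argument.

Draw $q_j$ further tests. For such a $\theta$, each new test has mean loss above $3\Delta_j/4$ with probability at least $p_j/2$. By Chernoff's bound, at least $W/4$ of them do so with probability at least $1/2$.

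Now condition on all $2q_j$ tests, apply (8) with $\rho=\Delta_j/8$, and exchange each old test with its new counterpart at random. In the situation just described, the representative of $\theta$ has mean loss above $\Delta_j/2$ on at least $W/4$ tests, all of them new. For a fixed representative, this has probability at most $2^{-W/4}$. Thus

$$
\Pr[E_j]\le2\,(32q_jB_j/\Delta_j)^d\,2^{-W/4}\le\frac1{100J}
$$

for large $C$, because $q_jB_j/\Delta_j$ is bounded by a fixed polynomial in $W$, $m$ and $1/\tau$.

If no $E_j$ occurs, grouping the constraints by dyadic size gives, for every $\theta\in\Theta'$,

$$
\|[\ell(\theta)]_+\|_2^2\le m\Delta_J^2+\sum_{j=1}^J4\Delta_j^2\,m\,p_j\le\tau^2 .\qquad∎
$$

### B.2 Selecting few models

**Lemma B.2 (Selection).** Suppose that $0\le v_{it}\le b$ and $\frac1T\sum_tv_{it}\le\gamma$ for all $i\ge1$. For every $r\ge1$, there are indices $t_1,\dots,t_K$, possibly repeated, with

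$$
\max_i\frac1K\sum_{k=1}^Kv_{it_k}\le\frac{b\ln m}{rK}+\gamma e^r .
$$

*Proof.* Draw the indices independently and uniformly. By convexity, $\mathbb Ee^{rv_{it_k}/b}\le1+e^r\gamma/b$. Hence

$$
\mathbb E\sum_i\exp\Big(\frac rb\sum_kv_{it_k}\Big)\le m\exp(Ke^r\gamma/b).
$$

Some outcome is at most this bound. Taking logarithms proves the claim. ∎

### B.3 Upper bounds in Theorems 2.1 and 2.2

**Theorem 2.1.** The learner has three steps.

1. Screen the class with parameter $\tau$.
2. Run (4)–(6) on $\Theta'$ with fresh samples, accuracy $\epsilon/2$, parameter $\gamma$ and $\delta=0.05$.
3. Choose the $K$ indices that minimize the left side of Lemma B.2, and return the uniform distribution $\mu$ over the corresponding models.

The last step is possible because the $v_{it}$ are observed. The first two steps both succeed with probability at least $0.9$. On that event $\theta^\star\in\Theta'$, so the restricted problem has value $P^\star$. Moreover $v_{it}\le\min\{1,\tau\}$, and $\frac1T\sum_tv_{it}\le\gamma$ by the Cauchy–Schwarz inequality.

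Let $\tau_0=\min\{\sqrt m,\sqrt{\epsilon/(2\alpha)}\}$. For part (a), take

$$
\tau=b=\min\Big\{\tau_0,\frac{K\epsilon}{4\ln m}\Big\},\qquad r=1,\qquad\gamma=\frac\epsilon{12}.
$$

For part (c), take

$$
\tau=\tau_0,\qquad b=1,\qquad r=1+\frac{4\ln m}{K\epsilon},\qquad\gamma=\frac{\epsilon\,e^{-r}}4 .
$$

In both cases the bound of Lemma B.2 is at most $\epsilon/2$. Since $[\ell_i(\theta_t)]_+\le\epsilon/2+v_{it}$, we get $\mathbb E_\mu[\ell_i]_+\le\epsilon$. Every selected model has $\ell_0\le P^\star+\epsilon/2$ and $\alpha\|[\ell]_+\|_2^2\le\alpha\tau^2\le\epsilon/2$. This proves (3), and (2) then shows that $\mu$ is an $(\epsilon,\alpha)$-solution.

The budget is $\tilde O(dm/\tau^2+d/\gamma^2+m/\epsilon^2)$, which gives (a) and (c). Part (b) follows from (c), since there $m^{8/(K\epsilon)}\le e^8$.

**Theorem 2.2.** Run (4)–(6) with accuracy $\epsilon/2$, $\gamma^2=\beta\epsilon^2/8$ and $\delta=\beta/2$. Return $\theta_t$ for a uniformly random $t$. On the event of Theorem 3.1, every iterate is near-optimal, and $\ell_i(\theta_t)>\epsilon$ implies $v_{it}>\epsilon/2$. For each $i$, the latter holds for at most a fraction $4\gamma^2/\epsilon^2=\beta/2$ of the rounds. ∎

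## Appendix C. Lower bounds

### C.1 A search problem

Consider $G$ independent streams of i.i.d. vectors in $\{0,1\}^M$. All coordinates are independent with mean $\frac12+\Delta$, except that coordinate $a^\star$ of stream $j^\star$ has mean $\frac12$.

**Lemma C.1 (Search).** Let $M\ge256$ and $0<\Delta\le1/4$. Suppose that an adaptive procedure always reads at most $n$ vectors and, for every $(j^\star,a^\star)$, outputs that pair with probability at least $0.9$. Then

$$
n\ge\frac{G\ln M}{30\Delta^2}.
$$

*Proof.* Let $\mathbb P_{ja}$ be the law with hidden pair $(j,a)$, and let $\mathbb P_0$ be the law with no hidden pair. Put $N=\lfloor\ln M/(12\Delta^2)\rfloor$. Let $\Lambda_{ja}$ be the likelihood ratio of $\mathbb P_{ja}$ to $\mathbb P_0$ on the first $N$ vectors of stream $j$. Under $\mathbb P_0$, these ratios are independent, have mean one, and satisfy

$$
\mathbb E_0\Lambda_{ja}^2=\Big(1+\frac{\Delta^2}{1/4-\Delta^2}\Big)^N\le e^{6\Delta^2N}\le\sqrt M .
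$$

Let $E_j$ be the event that the procedure requests more than $N$ vectors from stream $j$. Let $F_{ja}$ be the event that it does not, and outputs $(j,a)$. Both events depend on stream $j$ only through its first $N$ vectors. Therefore

$$
\frac1M\sum_a\mathbb P_{ja}(E_j)\le\mathbb P_0(E_j)+\mathbb E_0\Big|\frac1M\sum_a\Lambda_{ja}-1\Big|\le\mathbb P_0(E_j)+M^{-1/4}.
$$

Since the $F_{ja}$ are disjoint,

$$
\frac1M\sum_a\mathbb P_{ja}(F_{ja})\le\frac1M\,\mathbb E_0\max_a\Lambda_{ja}\le\frac1M\Big(\sum_a\mathbb E_0\Lambda_{ja}^2\Big)^{1/2}\le M^{-1/4}.
$$

At most $n/(N+1)$ of the events $E_j$ occur in any run. Averaging the success probability over $(j,a)$ gives

$$
0.9\le\frac n{G(N+1)}+\frac12,
$$

and the claim follows. ∎

### C.2 Hard instances

Choose sets $A_1,\dots,A_m\subseteq[G]$. The choice $A_i=\{i\}$ below is essentially the construction used in [8] against a single model.

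Let $\Theta=[G]\times[M]$. Inputs are binary $G\times M$ matrices whose nonzero rows all lie in one of the sets $A_i$. The classifiers are $f_{(j,a)}(x)=x_{ja}$. Take $\bar\ell_0=0$, and $\bar\ell_i=\mathbf 1\{f_\theta(x)\ne y\}-\frac12$ for $i\ge1$.

Under $\mathcal D_i$, the label $y$ is a fair bit. Each row $j\in A_i$ is a fresh vector from stream $j$, with $y$ added to every coordinate modulo two. The other rows are zero. Then

$$
\ell_i(j,a)=\begin{cases}\Delta,&j\in A_i\text{ and }(j,a)\ne(j^\star,a^\star),\\0,&\text{otherwise.}\end{cases}
$$

The hidden pair is feasible, and $P^\star=0$. One sample can be simulated by reading at most $\max_i|A_i|$ vectors.

The pseudo-dimension is the VC dimension of the classifiers, which is at most $\log_2(GM)$. If all $|A_i|\le1$ and $M=2^d$, it is at most $d$. Indeed, some classifier labels a shattered set with all ones, so its points share their nonzero row. On such points there are at most $M+1$ labelings.

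For an $(\epsilon,\alpha)$-solution $\mu$, let $\omega$ be its mass outside the hidden pair. In each use of this construction for Theorem 2.1, we show that $\omega\le1/3$. The heaviest atom of $\mu$ then solves the search problem, and Lemma C.1 gives

$$
n\ \ge\ \frac{G\ln M}{30\,\Delta^2\max_i|A_i|}. \tag{10}
$$

Unless stated otherwise, $M=2^d$ and unspecified sets $A_i$ are empty.

### C.3 Lower bounds in Theorems 2.1 and 2.2

The first two terms are known for multi-distribution learning [7]. We prove them in the present setting for completeness.

**The Term $d/\epsilon^2$.** Take $G=1$, $A_1=\{1\}$ and $\Delta=3\epsilon$. Then $3\epsilon\omega=\mathbb E_\mu\ell_1\le\epsilon$, and (10) applies.

**The Term $m/\epsilon^2$.** Here we use two classifiers on $x\in\{0,1\}$, namely $f_0=0$ and $f_1(x)=x$. The objective is the error at the single point $(x,y)=(1,1)$. Each constraint requires error at most $\frac12$.

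Under every $\mathcal D_i$ with $i\ge1$, the label is a fair bit, and $x$ is obtained by flipping it with probability $\frac12$. Under alternative $j$, this probability is $\frac12+3\epsilon$ in $\mathcal D_j$ alone. A solution gives $f_1$ mass at least $1-\epsilon$ in the first case, and at most $1/3$ under each alternative.

The laws of the run in the two cases are thus at total variation distance at least $0.8$. Let $n_j$ be the expected number of samples from $\mathcal D_j$ in the first case. Pinsker's inequality and the chain rule give

$$
1\le-\tfrac12\,n_j\ln(1-36\epsilon^2)\le20\epsilon^2n_j .
$$

Summing over $j$ gives $n\ge m/(20\epsilon^2)$.

**The Term $\alpha dm/\epsilon$.** Let $\alpha>0$ and $r=\lceil48\epsilon/\alpha\rceil$. If $r>m$, the term is at most $48d$ and is already covered.

Otherwise take $G=\lfloor m/r\rfloor$ and $\Delta^2=3\epsilon/(\alpha r)\le1/16$. Let each singleton $\{j\}$ occur $r$ times among the $A_i$. Definition 2.1 at $\lambda=0$ gives $\alpha r\Delta^2\omega\le\epsilon$, so $\omega\le1/3$. Since $G\ge m/(2r)$, inequality (10) yields $n=\Omega(\alpha dm/\epsilon)$.

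**The Term $dm/(K\epsilon)^2$.** Let $K\le1/(12\epsilon)$. Take $G=m$, $A_i=\{i\}$ and $\Delta=3K\epsilon\le1/4$. If $\omega>0$, some atom $(j,a)$ other than the hidden pair has mass at least $\omega/K$. Then $\epsilon\ge\mathbb E_\mu\ell_j\ge3\epsilon\omega$, and (10) applies.

**The Term $d\,m^{1/(24K\epsilon)}$.** Let $K>1/(12\epsilon)$ and $k=\lceil12K\epsilon\rceil$, so that $2\le k\le24K\epsilon\le K$. If $m^{1/k}<4$ or $d<2\log_2m$, then $dm^{1/k}=O(d+m)$ and the term is already covered.

Otherwise, let $q$ be the largest power of two not exceeding $m^{1/k}/2$. The projective space of dimension $k$ over $\mathbb F_q$ has $G\le2q^k\le m$ points and equally many hyperplanes. Index the streams by hyperplanes and the first $G$ constraints by points. Let $A_i$ be the set of hyperplanes through point $i$, so that $|A_i|\le G/q$. Take $M=2^{\lfloor d/2\rfloor}\ge256$ and $\Delta=1/4$. The pseudo-dimension is at most $\log_2(GM)\le d$.

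Among the atoms other than the hidden pair, take the $k$ heaviest, or all of them if there are fewer. Their mass is at least $\omega k/K$. Any $k$ hyperplanes share a point $i$, so

$$
\epsilon\ge\mathbb E_\mu\ell_i\ge\frac{\omega k}{4K}\ge3\epsilon\omega .
$$

Now (10) gives $n=\Omega(qd)=\Omega(dm^{1/k})$.

Since $n^\star$ is a worst case over all classes, it is at least the largest of the applicable bounds, and hence a constant fraction of their sum. This completes the proof of Theorem 2.1.

**Theorem 2.2.** Take $G=\lfloor1/(10\beta)\rfloor\in[1,m]$, $A_i=\{i\}$ for $i\le G$, and $\Delta=3\epsilon$. Any output other than the hidden pair violates one of the first $G$ constraints by $3\epsilon$. The learner therefore finds the hidden pair with probability at least $1-G\beta\ge0.9$, and Lemma C.1 gives $n=\Omega(d/(\beta\epsilon^2))$. The two-classifier argument applies unchanged, because $\beta\le0.1$, and gives $n=\Omega(m/\epsilon^2)$. ∎
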